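\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathtools,amsthm}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\hE}{\hat E}
\newcommand{\hA}{\hat A}
\newcommand{\hC}{\hat C}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Pole Placement for Port-Hamiltonian Descriptor Systems\\ via Dynamic State Feedback:\\ A Sharp Threshold for Fast Spectra}
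\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which spectra can be assigned to a regular port-Hamiltonian descriptor system of index at most one by dynamic state feedback that preserves the port-Hamiltonian structure and the Hamiltonian of the plant. The controller may itself be a descriptor system. Two rank conditions are necessary and sufficient for the absence of fixed poles. Under these conditions every stable self-conjugate spectrum with a sufficiently large Blaschke sum can be assigned exactly. For poles of large modulus there is a sharp threshold $\tau$, which is given by a variational formula in the coefficients of the plant. For every $\eps>0$, a sufficiently fast spectrum is assignable if the sum of its time constants $-1/\lambda$ is at least $\tau+\eps$, and it is not assignable if this sum is at most $\tau-\eps$.
\end{abstract}

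{\bf Keywords:} Port-Hamiltonian descriptor system, pole placement, dynamic state feedback, passivity, dissipative extension, Blaschke condition.

{\bf AMS subject classification:} 93B55, 93B52, 93D15, 15A29, 47B44

\section{Introduction}\label{sec:intro}

This paper is concerned with pole placement for port-Hamiltonian (pH) descriptor systems
\begin{equation}\label{sys}
E\dot x=(J-R)x+(G-P)u,\qquad y=(G+P)^Tx+(S+N)u,
\end{equation}
with state $x\in\R^n$, input and output $u,y\in\R^m$, and constant real coefficients such that
\[
E=E^T\ge0,\quad J=-J^T,\quad N=-N^T,\quad W=W^T=\bm{R&P\\P^T&S}\ge0 .
\]
The Hamiltonian is $\frac12x^TEx$. We write $A=J-R$, $B=G-P$, $D=S+N$, and we assume that $r=\rank E\ge1$. A survey of this class and its applications is given in \cite{MehU23}.

Chu and Mehrmann \cite{ChuM24} characterized when a static state feedback makes \eqref{sys} regular, of index at most one, and asymptotically stable or strictly passive, while the closed loop remains pH with the same Hamiltonian. Static output feedback is treated in \cite{ChuM25}. These results say when the poles can be moved off the imaginary axis, but not where they can be put. Without the structural constraint the answer is Wonham's theorem \cite{Won67}: a controllable system can be given any self-conjugate spectrum. With the constraint this is false. For the oscillator $\ddot q+\omega^2q=u$, $y=\dot q$, the only static feedbacks allowed are $u=-cy$ with $c\ge0$, and the product of the poles stays equal to $\omega^2$.

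We therefore allow the feedback to be dynamic,
\begin{equation}\label{fb}
u=F_{11}x+F_{12}\xi+\tilde u,\qquad E_c\dot\xi=F_{21}x+F_{22}\xi,\qquad E_c=E_c^T\ge0,
\end{equation}
and call $k=\rank E_c$ its \emph{order}. The closed loop, with input $\tilde u$ and output $y$, has the coefficients $\tilde E=\diag(E,E_c)$,
\[
\tilde A=\bm{A+BF_{11}&BF_{12}\\F_{21}&F_{22}},\qquad
\tilde P=\bm{P+\frac12F_{11}^TD^T\\[2pt] \frac12F_{12}^TD^T}.
\]
It is a pH system with Hamiltonian $\frac12x^TEx+\frac12\xi^TE_c\xi$ if and only if
\begin{equation}\label{clpH}
\bm{-\frac12(\tilde A+\tilde A^T)&\tilde P\\ \tilde P^T&S}\ge0 .
\end{equation}
This is the feedback of \cite{ChuM24}, applied after $E_c\dot\xi=u_c$, $y_c=\xi$ has been appended to the plant.

A \emph{spectrum} is a finite nonempty multiset $\Lambda$ in the open left half plane that is closed under conjugation. It is \emph{assignable} if some feedback \eqref{fb} satisfies \eqref{clpH} and makes $s\tilde E-\tilde A$ regular and of index at most one, with $\Lambda$ as the multiset of its finite eigenvalues. The order is then $k=|\Lambda|-r$. We address two questions.

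\begin{itemize}
\item[] \textbf{Question 1}: Which systems have no fixed poles, and which spectra can then be assigned?
\item[] \textbf{Question 2}: What exactly limits the assignment of fast spectra?
\end{itemize}

Throughout, we assume that $sE-A$ is regular and of index at most one. This excludes nothing of interest. The two rank conditions in \cite[Theorem 5]{ChuM24} do not change when $E_c\dot\xi=u_c$ is appended. Hence, if any spectrum is assignable, then a preliminary static feedback produces a pH system that satisfies the assumption and has the same closed loops.

The answers involve the rank conditions
\begin{gather}
\rank\bm{sE-A&BD^{(+)}\cR(S)&B\cS_\infty(D)}=n,\label{C1}\\
\rank\bm{sE-A&0\\R&P\\P^T&S\\G^T&N}=n+\rank D.\label{C2}
\end{gather}
Here $D^{(+)}$ is the Moore--Penrose inverse, and the columns of $\cR(M)$ and $\cS_\infty(M)$ are orthonormal bases of the range and the kernel of $M$. Condition \eqref{C1} appears in \cite{ChuM24} for imaginary $s$. We need both conditions for all $s\in\C$. If $D=0$, they reduce to $\rank\bm{sE-A&B}=n$ for all $s\in\C$. A spectrum enters through the numbers
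\[
\mu(\Lambda)=\sum_{\lambda\in\Lambda}\frac{|\re\lambda|}{(1+|\lambda|)^2},\qquad
\sigma(\Lambda)=-\sum_{\lambda\in\Lambda}\frac1\lambda=\sum_{\lambda\in\Lambda}\frac{|\re\lambda|}{|\lambda|^2},\qquad
\rho(\Lambda)=\min_{\lambda\in\Lambda}|\lambda| .
\]
The first is a Blaschke sum and the second is the sum of the time constants.

We show that a point at which \eqref{C1} or \eqref{C2} fails belongs to every assignable spectrum. If there is no such point, then every spectrum with sufficiently large $\mu(\Lambda)$ is assignable (Theorem~\ref{Th1}). Our main result, Theorem~\ref{Th2}, states that in this case fast spectra are governed by a single inequality. There is a number $\tau$ such that, up to a margin that tends to zero as $\rho(\Lambda)\to\infty$,
\[
\Lambda\ \text{is assignable}\quad\Longleftrightarrow\quad\sigma(\Lambda)\ge\tau .
\]
Apart from this sum, the number, the multiplicities and the damping ratios of the poles play no role. Thus the individual time constants can be made arbitrarily small, but in the limit their sum cannot be pushed below $\tau$. For $E=I$, $D=0$ and $K=\cS_\infty(B^T)$ the threshold is
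\[
\tau=\frac12\inf\int\tr\Bigl[\bigl(-K^T(AX+XA^T)K\bigr)^{-1}K^T\dot XK\Bigr]dt .
\]
The infimum is over nondecreasing symmetric matrix paths from $0$ to $I$ that satisfy $K^T(AX+XA^T)K\le0$, and the inverse is understood as a limit. For the oscillator above, $\tau=\pi/(2\omega)$ is a quarter of the period.

The inequality that constrains these paths is due to Prajna, van der Schaft and Meinsma \cite{PraSM02}, who used it to describe the Hamiltonians that static feedback can produce. Static feedback that dissipates a given quadratic form is studied in \cite{GugS18}, and Maghami and Gupta \cite{MagG97} assign selected eigenvalues by constant dissipative gains. Dynamic pH controllers are designed by sufficient matrix inequalities in \cite{TolRWL20} and by numerical optimization in \cite{SchV22}. The relation between controller order and decay rate without a passivity constraint is studied for a benchmark in \cite{HenO06}. These works give neither a general pole placement theorem under \eqref{clpH} nor a threshold.

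Our proofs use several classical ideas. We view the closed loop as a dissipative extension \cite{Phi59} and build it one pole at a time, as in the triangular models of Liv\v{s}ic \cite{Bro71}. The passage to fast poles parallels the passage from Blaschke--Potapov products to multiplicative integrals and Volterra operators \cite{Bro71,GohK70}. The lower bound on $\sigma(\Lambda)$ is a relative of Fano's limits for broadband matching \cite{Fan50}.

Section~\ref{sec:prelim} reduces pole placement to a problem on monotone matrix paths. The two questions are answered in Section~\ref{sec:main}, where $\tau$ is also estimated for fully actuated mechanical systems. Open problems are collected in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\sym M=\frac12(M+M^*)$. Since $W\ge0$,
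\begin{equation}\label{kernels}
D\nu=0\iff D^T\nu=0\ \Longrightarrow\ S\nu=0\ \Longrightarrow\ P\nu=0 .
\end{equation}
Unions of spectra count multiplicities. A spectrum is \emph{elementary} if it is one real point or one non-real conjugate pair. Each elementary part of $\Lambda$ contributes at most $2/(1+\rho(\Lambda))$ to $\mu(\Lambda)$. Collecting such parts greedily gives the following \emph{splitting rule}: if $\gamma_1,\dots,\gamma_l\ge0$ and
\[
\mu(\Lambda)\ge\gamma_1+\dots+\gamma_l+\frac{2l}{1+\rho(\Lambda)},
\]
then $\Lambda$ is a union of spectra $\Lambda_1,\dots,\Lambda_l$ with $\mu(\Lambda_i)\ge\gamma_i$.

We first isolate the part of the plant that feedback cannot change. For $e=(z,\nu)\in\R^n\times\R^m$ put
\[
f(e)=A^Tz-2P\nu,\qquad \cD=\{e:\ B^Tz=D^T\nu\},
\]
and note that
\begin{equation}\label{We}
e^TWe=\nu^TS\nu-z^Tf(e).
\end{equation}
Factor $E=LL^T$ with $L\in\R^{n\times r}$ and consider the subspace
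\[
\cK=\{(L^Tz,\ b,\ S^{1/2}\nu):\ e\in\cD,\ f(e)=Lb\}\subset\R^r\times\R^r\times\R^m .
\]
With $p=\dim\cK$, a choice of basis gives $\cK=\{(\hE d,\hA d,\hC d):d\in\R^p\}$. For Hermitian $r\times r$ matrices $X$ we define the affine function
\begin{equation}\label{Omega}
\Omega(X)=\hC^T\hC-\sym(\hE^TX\hA).
\end{equation}
If $d$ arises from $e$, then $d^T\Omega(0)d=\nu^TS\nu$ and $d^T\Omega(I)d=e^TWe$. Hence $\Omega(0)\ge0$ and $\Omega(I)\ge0$. For $E=I$ and $D=0$ we may take $\hE=\cS_\infty(B^T)$, $\hA=A^T\hE$ and $\hC=0$.

Congruence transformations of \eqref{sys} leave $\cK$ unchanged. Since the index is at most one, we may therefore assume that
\[
L=\bm{I_r\\0},\qquad A=\bm{A_{11}&0\\A_{21}&A_{22}},\qquad A_{22}\ \text{nonsingular}.
\]
Partition $z=(z_1,z_2)$ and $f=(f_1,f_2)$ accordingly, and let
\[
\cD_0=\{e\in\cD:f_2(e)=0\},\qquad \cN=\{e\in\cD_0:S\nu=0\}.
\]
Then $\cK=\{(z_1,f_1(e),S^{1/2}\nu):e\in\cD_0\}$. If $S\nu=0$, then $f_2(e)=A_{22}^Tz_2$. Thus $z_2=0$ on $\cN$.

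\begin{lemma}\label{lem:rank}
(i) $\ker\hE\cap\ker\Omega(0)=\ker\hE\cap\ker\Omega(I)=\{0\}$.

(ii) Condition \eqref{C1} fails at $s$ if and only if $\hA d=s\hE d$ and $\Omega(0)d=0$ for some $d\in\C^p\setminus\{0\}$.

(iii) Condition \eqref{C2} fails at $s$ if and only if $\hA d=-s\hE d$ and $\Omega(I)d=0$ for some $d\in\C^p\setminus\{0\}$.
\end{lemma}

\begin{proof}
(i) On $\ker\hE$ both quadratic forms equal $|\hC d|^2$. If $\hE d=0$ and $\hC d=0$, then $d$ arises from some $e\in\cN$ with $z_1=0$. So $z=0$, $f(e)=0$ and $d=0$.

(ii) By \eqref{kernels}, $\im S\subset\im D$. Hence the columns of $\bm{D^{(+)}\cR(S)&\cS_\infty(D)}$ span $\{u:Du\in\im S\}=(D^T\ker S)^\perp$. So \eqref{C1} fails if and only if there are complex $z\ne0$ and $\nu$ with $A^Tz=sEz$, $B^Tz=D^T\nu$ and $S\nu=0$. In this situation $f(e)=A^Tz$, and regularity gives $L^Tz\neq0$. This proves (ii).

(iii) The kernel vectors $e$ of the matrix in \eqref{C2} with $z=0$ are those with $D\nu=0$. So \eqref{C2} fails if and only if there is a kernel vector with $z\ne0$, and then $L^Tz\ne0$ by regularity. The equation $\Omega(I)d=0$ means $We=0$. If $We=0$, then $f(e)=-Az$ and $B^Tz-D^T\nu=G^Tz+N\nu$. This proves (iii).
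\end{proof}

Let $T\in\R^{j\times j}$ and $V\in\R^{j\times r}$. We call $(T,V)$ \emph{admissible} for a symmetric $p\times p$ matrix $\Omega$ if
\begin{equation}\label{adm}
w^T\bigl(Tw+(V\hA-TV\hE)d\bigr)\le d^T\Omega d\qquad\text{for all }w\in\R^j,\ d\in\R^p .
\end{equation}
This implies $\Omega\ge0$, $\sym T\le0$ and, by letting $w\to0$,
\begin{equation}\label{exact}
V\hA d=TV\hE d\qquad\text{for }d\in\ker\Omega .
\end{equation}
For real symmetric $X,Y$ we write $X\step{\Lambda}Y$ if there is a pair $(T,V)$, admissible for $\Omega(X)$, such that $T$ has the spectrum $\Lambda$ and $Y=X+V^TV$. The choice $w=V\hE d$ shows that then $\Omega(Y)\ge0$.

\begin{lemma}\label{lem:real}
A spectrum $\Lambda$ is assignable if and only if $0\step{\Lambda}I$. If $E>0$, then an assignable spectrum can be assigned without algebraic controller variables.
\end{lemma}

\begin{proof}
Let $\iota$ embed the plant variables into the closed-loop variables. With $F=[F_{ij}]$ and an arbitrary vector $z_c$ of controller variables,
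\[
\tilde A^T\bm{z\\z_c}-2\tilde P\nu=\iota f(e)+F^T\bm{B^Tz-D^T\nu\\z_c}.
\]
Hence a pair $(\tilde A,\tilde P)$ comes from a feedback \eqref{fb} if and only if
\begin{equation}\label{fbid}
\tilde A^T\iota z-2\tilde P\nu=\iota f(e)\qquad\text{for all }e\in\cD .
\end{equation}
Condition \eqref{clpH} reads
\begin{equation}\label{clpH2}
q^T(\tilde A^Tq-2\tilde P\nu)\le\nu^TS\nu\qquad\text{for all }q,\nu .
\end{equation}
We may take $E_c=\diag(I_k,0)$. We order the closed-loop variables in three groups: the $r+k$ differential variables, the algebraic variables of the plant, and those of the controller. Then $\iota z=(Vz_1,z_2,0)$ with $V=\bm{I_r&0}^T$. The closed loop is regular and of index at most one if and only if the principal submatrix of $\tilde A$ on the last two groups is nonsingular.

We first show necessity. For each $w$ there is a unique vector $\phi(w)$ with first component $w$ such that $\tilde A^T\phi(w)$ has the form $(Tw,0,0)$. The matrix $T$ is a Schur complement of $\tilde A^T$ and has the spectrum $\Lambda$. For $e\in\cD_0$, insert $q=\phi(w)+\iota z$ in \eqref{clpH2} and use \eqref{fbid}. This gives
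\begin{equation}\label{adm0}
(w+Vz_1)^T(Tw+Vf_1(e))\le\nu^TS\nu\qquad\text{for all }w\text{ and }e\in\cD_0 .
\end{equation}
After a shift of $w$ this is \eqref{adm} for $\Omega(0)$.

For sufficiency let $(T,V)$ realize $0\step{\Lambda}I$. After an orthogonal similarity, $V=\bm{I_r&0}^T$, and \eqref{adm0} holds. If $r=n$, put $\tilde A=T^T$ and $\tilde P=-\frac12(V\hA-TV\hE)\hC^{(+)}S^{1/2}$. Then \eqref{exact} gives \eqref{fbid}, and \eqref{adm} with $d=\hC^{(+)}S^{1/2}\nu$ gives \eqref{clpH2}.

In general we first construct $\phi$. As $W\ge0$, there is a decomposition $\cD=\cD_0\oplus\cD_1$ that is orthogonal with respect to $W$. Since $f_2$ is injective on $\cD_1$, there is a unique matrix $Z$ with range in $f_2(\cD_1)$ such that
\begin{equation}\label{Z}
(Zw)^Tf_2(e)=-w^TVf_1(e)-(Tw)^TVz_1\qquad\text{for all }w\text{ and }e\in\cD_1 .
\end{equation}
Let $e'=(z',\nu')\in\cN$. By \eqref{exact}, $TVz_1'=Vf_1(e')$. By polarizing \eqref{We}, the right side of \eqref{Z} at $w=Vz_1'$ equals $2e'^TWe=0$. Hence $ZVz_1'=0$. Choose a matrix $Z'$ with kernel $\{Vz_1':e'\in\cN\}$. For $e\in\cD$ put
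\[
\phi(w)=(w,Zw,Z'w),\qquad q(w,e)=\phi(w)+\iota z,\qquad h(w,e)=(Tw,0,0)+\iota f(e).
\]
Consider the quadratic form $Q(w,e)=\nu^TS\nu-q(w,e)^Th(w,e)$. By \eqref{We}, \eqref{Z} and \eqref{adm0},
\begin{equation}\label{Qpos}
Q(w,e_0+e_1)=Q(w,e_0)+e_1^TWe_1\ge0\qquad(e_0\in\cD_0,\ e_1\in\cD_1).
\end{equation}
We claim that
\begin{equation}\label{kerq}
q(w,e)=0\iff e\in\cN\ \text{and}\ w=-Vz_1 .
\end{equation}
The implication from right to left follows from the properties of $Z$ and $Z'$. If $q(w,e)=0$, then $w=-Vz_1\in\ker Z'$. So $z_1=z_1'$ for some $e'\in\cN$, and $z_2=ZVz_1'=0$. Thus $z=z'$ and $D^T(\nu-\nu')=0$. By \eqref{kernels}, $S\nu=0$ and $f(e)=f(e')$, so that $e\in\cN$.

If $q(w,e)=0$, then \eqref{kerq} and \eqref{exact} give $h(w,e)=0$ and $S\nu=0$. Hence there are linear maps $H$ and $\Sigma$ on the range $\cU$ of $q(\cdot,\cdot)$ with $h=Hq$ and $S^{1/2}\nu=\Sigma q$. Extend $\Sigma$ by zero on $\cU^\perp$. With respect to $\cU\oplus\cU^\perp$ write $(H-\Sigma^T\Sigma)|_{\cU}=\bm{M_1\\M_2}$. By \eqref{Qpos}, $\sym M_1\le0$. Define
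\[
M=\bm{M_1&-M_2^T\\M_2&-I},\qquad \tilde A^T=M-\Sigma^T\Sigma,\qquad \tilde P=-\Sigma^TS^{1/2}.
\]
Then $\tilde A^Tq(w,e)-2\tilde P\nu=h(w,e)$. For $w=0$ this is \eqref{fbid}, and for $e=0$ it gives $\tilde A^T\phi(w)=(Tw,0,0)$. Condition \eqref{clpH2} holds because
\[
q^T(\tilde A^Tq-2\tilde P\nu)-\nu^TS\nu=q^TMq-|\Sigma q-S^{1/2}\nu|^2\le0 .
\]

Finally, suppose that the first component of a vector $q$ and the last two components of $\tilde A^Tq$ vanish. Then $q^T\tilde A^Tq=0$, which forces $q\in\cU$ and $\Sigma q=0$. So $q=q(w,e)$ with $w=-Vz_1$ and $S\nu=0$. Now $\tilde A^Tq=h(w,e)$ gives $f_2(e)=0$, and $q=0$ by \eqref{kerq}. Thus the closed loop is regular and of index at most one, and its finite eigenvalues are those of $T$.
\end{proof}

The next lemma shows that the poles can be placed one after another.

\begin{lemma}\label{lem:chain}
(i) If $X\step{\Lambda_1}Y$ and $Y\step{\Lambda_2}Z$, then $X\step{\Lambda_1\cup\Lambda_2}Z$.

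(ii) The pair $(T,V)$ is admissible for $\Omega(X)$ if and only if $(T^T,V)$ is admissible for $\Omega(X+V^TV)$ when $\hA$ is replaced by $-\hA$ on the left side of \eqref{adm}.

(iii) Let $0\step{\Lambda}I$. Then there are an enumeration $\lambda_1,\dots,\lambda_l$ of $\Lambda$ and vectors $v_j\in\C^r$ with the following properties. The matrices $X_j=\sum_{i\le j}v_iv_i^*$ satisfy $X_l=I$, of any two consecutive ones at least one is real, and
\begin{equation}\label{onepole}
|v_j^*(\hA-\lambda_j\hE)d|^2\le4|\re\lambda_j|\;d^*\Omega(X_{j-1})d\qquad\text{for all }d\in\C^p .
\end{equation}
\end{lemma}

\begin{proof}
Consider $T=\bm{T_1&0\\T_{21}&T_2}$ and $V=\bm{V_1\\V_2}$. Put $G_i=V_i\hA-T_iV_i\hE$, $Y=X+V_1^TV_1$ and $w'=w_1-V_1\hE d$. Then \eqref{adm} for $\Omega(X)$ reads
\begin{equation}\label{split}
w_2^T(T_2w_2+G_2d+T_{21}w')\le Q(w',d),
\end{equation}
where $Q(w',d)=d^T\Omega(X)d-w_1^T(T_1w_1+G_1d)$. Note that $Q(0,d)=d^T\Omega(Y)d$.

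(i) Let $(T_i,V_i)$ realize the two steps. Then $Q\ge0$, and completing the square gives a matrix $\Theta$ with $Q(w',d)\ge(d+\Theta w')^T\Omega(Y)(d+\Theta w')$. So \eqref{split} holds with $T_{21}=G_2\Theta$.

(ii) Substitute $V\hE d-w$ for $w$ in \eqref{adm}.

(iii) If \eqref{split} holds, then $w_2=0$ shows that $(T_1,V_1)$ is admissible for $\Omega(X)$, and $w'=0$ shows that $(T_2,V_2)$ is admissible for $\Omega(Y)$. Inequality \eqref{adm} and this argument extend to complex vectors and matrices if we use conjugate transposes and real parts. Bring $T$ to lower real Schur form and triangularize each $2\times2$ diagonal block by a unitary matrix. Let $v_j^*$ be the rows of the transformed $V$. Then $X_j$ is real at the end of every diagonal block, and $(\lambda_j,v_j^*)$ is admissible for $\Omega(X_{j-1})$. Maximizing over the scalar $w$ gives \eqref{onepole}.
\end{proof}

For a real spectrum the vectors $v_j$ are real, and the existence of such a chain is necessary and sufficient for assignability. To treat real poles and conjugate pairs together we use the following sufficient condition.

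\begin{lemma}\label{lem:step}
Let $\Lambda$ be elementary, $\lambda\in\Lambda$ and $v\in\R^r$. If
\[
(v^T\hE d)^2+\frac{(v^T\hA d)^2}{1+|\lambda|}\le4\mu(\Lambda)\,d^T\Omega(X+\tfrac12vv^T)d\qquad\text{for all }d\in\R^p,
\]
then $X\step{\Lambda}X+vv^T$.
\end{lemma}

\begin{proof}
Put $a=v^T\hE d$, $b=v^T\hA d$ and $\alpha=|\re\lambda|$. Then $d^T\Omega(X)d=d^T\Omega(X+\frac12vv^T)d+\frac12ab$.

If $\lambda$ is real, take $T=-\alpha$ and $V=v^T$. The maximum over $w$ of the left side of \eqref{adm} is $\frac12ab+\frac14(\alpha a^2+b^2/\alpha)$. Otherwise take
\[
T=\bm{-|\lambda|\kappa&\beta\\-\beta&-\kappa},\qquad V=\bm{0\\v^T},\qquad
\kappa=\frac{2\alpha}{1+|\lambda|},\qquad \beta=\sqrt{|\lambda|^2-|\lambda|\kappa^2}.
\]
Here $\beta$ is real because $|\lambda|\kappa^2\le\alpha^2$. The matrix $T$ has trace $-2\alpha$ and determinant $|\lambda|^2$, and the maximum is $\frac12ab+(|\lambda|a^2+b^2)/(4\kappa)$.

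In both cases the maximum is at most $\frac12ab+\bigl(a^2+b^2/(1+|\lambda|)\bigr)/(4\mu(\Lambda))$, and \eqref{adm} follows.
\end{proof}

We now introduce the continuous counterpart of a chain. A \emph{path} is a Lipschitz function $X(t)$ on a compact interval, with real symmetric values, such that $0\le X\le I$, $\dot X\ge0$ and $\Omega(X)\ge0$. Its \emph{length} is
\[
\ell(X)=\sup_{\delta>0}\ell_\delta(X),\qquad
\ell_\delta(X)=\frac14\int\tr\bigl[(\Omega(X)+\delta I)^{-1}\hE^T\dot X\hE\bigr]dt .
\]
The threshold of the system is
\begin{equation}\label{tau}
\tau=\inf\{\ell(X):\ X\text{ is a path from }0\text{ to }I\}\in[0,\infty].
\end{equation}
By monotone convergence, a path of finite length satisfies
\begin{equation}\label{range}
\im(\hE^T\dot X\hE)\subset\im\Omega(X)\quad\text{almost everywhere},
\end{equation}
and its length is $\frac14\int\tr[\Omega(X)^{(+)}\hE^T\dot X\hE]\,dt$. For two paths $X,Y$ and $\eta>0$ we also have
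\begin{equation}\label{compare}
\dot Y=\eta\dot X,\quad\Omega(Y)\ge\eta\,\Omega(X)\quad\Longrightarrow\quad\ell(Y)\le\ell(X),
\end{equation}
since then $\ell_\delta(Y)\le\ell_{\delta/\eta}(X)$.

If $p=0$, then $\tau=0$ and, by Lemma~\ref{lem:real}, every spectrum with at least $r$ elements is assignable. The main results are immediate in that case, so we assume $p\ge1$ from now on. The constants below may depend on the plant, but never on $\Lambda$.

A path on which $\Omega$ is positive definite can be followed with any poles whose Blaschke sum exceeds its length by a suitable margin.

\begin{lemma}\label{lem:interior}
For all $c,\eps>0$ there is a constant $C$ with the following property. If $X$ is a path from $X'$ to $X''$ with $\Omega(X)\ge cI$, and if $\mu(\Lambda)\ge\ell(X)+\eps+C/(1+\rho(\Lambda))$, then $X'\step{\Lambda}X''$.
\end{lemma}

\begin{proof}
Put $\rho=\rho(\Lambda)$ and $\kappa=\|\hE\|\|\hA\|/c$. Since $\ell(X)\le\|\hE\|_F^2/(4c)$, we can choose $h>0$, depending only on $c$ and $\eps$, such that
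\[
\kappa h\le\tfrac12,\qquad\frac{1+\kappa h}{1-\kappa h}\,\ell(X)\le\ell(X)+\eps .
\]
Divide the path into at most $r/h+1$ pieces whose increments $\Delta_i=X(t_i)-X(t_{i-1})$ have trace at most $h$. With $\Omega_i=\Omega(X(t_{i-1}))$ we have
\begin{equation}\label{local}
(1-\kappa h)\Omega_i\le\Omega(Y)\le(1+\kappa h)\Omega_i\qquad\text{whenever }X(t_{i-1})\le Y\le X(t_i).
\end{equation}
Write each $\Delta_i$ as a sum of $r$ terms $vv^T$, and attach to each term the number
\[
\gamma_v=\frac1{4(1-\kappa h)}\Bigl(v^T\hE\Omega_i^{-1}\hE^Tv+\frac{v^T\hA\Omega_i^{-1}\hA^Tv}{1+\rho}\Bigr).
\]
By \eqref{local}, the sum of all $\gamma_v$ is at most $\ell(X)+\eps+\|\hA\|_F^2/(2c(1+\rho))$. For a suitable $C$ the splitting rule therefore divides $\Lambda$ into spectra $\Lambda_v$ with $\mu(\Lambda_v)\ge\gamma_v$.

For $Y$ as in \eqref{local}, the Cauchy--Schwarz inequality gives
\[
(v^T\hE d)^2+\frac{(v^T\hA d)^2}{1+\rho}\le4\gamma_v\,d^T\Omega(Y)d .
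\]
We add the terms $vv^T$ in turn. By Lemma~\ref{lem:step}, each elementary part $\Lambda'$ of $\Lambda_v$ can add the fraction $\mu(\Lambda')/\mu(\Lambda_v)$ of $vv^T$. These fractions sum to one, and Lemma~\ref{lem:chain}(i) joins all the steps.
\end{proof}

The matrices $\Omega(0)$ and $\Omega(I)$ may be singular, and both vanish for a lossless plant. The next lemma leads away from these two endpoints, with bounds that are uniform in the spectrum.

\begin{lemma}\label{lem:ends}
Suppose that \eqref{C1} and \eqref{C2} hold for all $s\in\C$. For every $\eps>0$ there are $c,C>0$ with the following property. If $\mu(\Lambda)\ge\eps+C/(1+\rho(\Lambda))$, then there are matrices $0\le Y_\pm\le2I$ such that
\[
\Omega(Y_+)\ge cI,\qquad\Omega(I-Y_-)\ge cI,
\]
and such that $0\step{\Lambda}\eta Y_+$ and $I-\eta Y_-\step{\Lambda}I$ for all $0<\eta\le1$.
\end{lemma}

\begin{proof}
We first construct a left inverse of $\Pi(s)=\bm{s\hE-\hA\\ \hC}$ with poles in $\Lambda$. A real polynomial matrix of full column rank at every complex point has a real polynomial left inverse, by the Smith form \cite{Kai80}. By Lemma~\ref{lem:rank}, this applies to $\Pi(s)$ and also to $\bm{\hE+t(\hE-\hA)\\ \hC}$ as a polynomial in $t$. Let $M_1(s)$ and $\bm{L_1(t)&L_2(t)}$ be the respective left inverses. Then
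\[
M_0(s)=\bm{tL_1(t)&L_2(t)},\qquad t=1/(s-1),
\]
is a second left inverse of $\Pi(s)$. It is proper, its first block is strictly proper, and its only possible pole is $1$. Fix an integer $l\geq1$ that exceeds the order of this pole and the degree of $M_1$.

Put $\delta=\eps/(pl^2)$ and $C=2pl^2$. Split $\Lambda$ into spectra $\Lambda_{ijk}$ with $\mu(\Lambda_{ijk})\ge\delta$, where $1\le i\le p$ and $1\le j,k\le l$. For each of them let $\chi$ be the monic polynomial with these zeros, and put
\[
\theta(s)=\frac{\chi(-s)}{\chi(s)},\qquad
\psi_{ijk}(s)=\frac2{s+1}\cdot\frac{1-\theta(1)\theta(s)}{1-\theta(1)^2}.
\]
We have $|\theta|=1$ on the imaginary axis and
\[
\theta(1)^2=\prod_{\lambda\in\Lambda_{ijk}}\Bigl(1-\frac{4|\re\lambda|}{|1-\lambda|^2}\Bigr)\le e^{-4\delta}.
\]
The polynomial $\chi(1)\chi(s)-\chi(-1)\chi(-s)$ vanishes at $-1$, so $\chi\psi_{ijk}$ is a polynomial. Moreover, $\psi_{ijk}(1)=1$, and $|(s+1)\psi_{ijk}(s)|\le2/(1-e^{-2\delta})$ on the imaginary axis. Define
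\[
\varphi_i=1-\prod_{j=1}^l\Bigl(1-\prod_{k=1}^l\psi_{ijk}\Bigr),\qquad\Phi=\diag(\varphi_1,\dots,\varphi_p).
\]
Then $1-\varphi_i$ has a zero of order at least $l$ at $1$, and $(s+1)^l\varphi_i$ is bounded on the imaginary axis independently of $\Lambda$. Consequently
\[
\bm{H&\Gamma}=\Phi M_1+(I-\Phi)M_0
\]
is a stable proper left inverse of $\Pi$, and $H$ is strictly proper. There is a constant $\gamma>0$, independent of $\Lambda$, that bounds the $H^2$ norm of $H$ and the $H^\infty$ norm of $\Gamma$.

Row $i$ of $\bm{H&\Gamma}$ has the common denominator with zeros $\bigcup_{j,k}\Lambda_{ijk}$. We realize each row in observer canonical form with this denominator and obtain
\[
\bm{H&\Gamma}=O(sI-T)^{-1}\bm{V&U}+\bm{0&\Gamma_\infty},
\]
where $(O,T)$ is observable and $T$ has the spectrum $\Lambda$. Compare the constant and the strictly proper parts of $\bm{H&\Gamma}\Pi=I$. By observability,
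\begin{equation}\label{bezout}
OV\hE+\Gamma_\infty\hC=I,\qquad V\hA-TV\hE=U\hC .
\end{equation}

Next we choose an inner product in which this pair is admissible. For the auxiliary system $\dot w=Tw+Uu$, $y=Ow+\Gamma_\infty u$, $w(0)=w_0$, and $c=1/(2\gamma^2)$, consider the available storage \cite{Wil72}
\[
\tfrac12w_0^TQw_0=\sup_{u\in L^2}\int_0^\infty(c|y|^2-|u|^2)\,dt .
\]
If $y_0$ is the output for $u=0$, then $c\|y\|_{L^2}^2\le2c\|y_0\|_{L^2}^2+\|u\|_{L^2}^2$. So the supremum lies between $c\|y_0\|_{L^2}^2$ and $2c\|y_0\|_{L^2}^2$. It is therefore a finite quadratic form with $Q>0$, and
\[
Y_+:=V^TQV\le4c\gamma^2I=2I .
\]
The dissipation inequality for the available storage is
\[
w^TQ(Tw+Uu)\le|u|^2-c|Ow+\Gamma_\infty u|^2\qquad\text{for all }w,u .
\]
Take $u=\hC d$. By \eqref{bezout}, the pair $(Q^{1/2}TQ^{-1/2},Q^{1/2}V)$ is admissible for $\Omega(0)$, so $0\step{\Lambda}Y_+$. The choice $w=V\hE d$ gives $d^T\Omega(Y_+)d\ge c|d|^2$.

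By Lemma~\ref{lem:rank}, the same construction applies with $(\hE,-\hA,\Omega(I)^{1/2})$ in place of $(\hE,\hA,\hC)$. After adjusting $c$ and $C$, it yields $0\le Y_-\le2I$ with $\Omega(I-Y_-)\ge cI$. Lemma~\ref{lem:chain}(ii) gives $I-Y_-\step{\Lambda}I$.

Finally, if $(T,V)$ is admissible for $\Omega$, then $(T,\sqrt\eta\,V)$ is admissible for every matrix $\Omega'\ge\eta\Omega$. Since $\Omega(0)\ge\eta\Omega(0)$ and $\Omega(I-\eta Y_-)\ge\eta\Omega(I-Y_-)$, the assertions for $\eta<1$ follow.
\end{proof}

A shortest path may have $\Omega$ singular at all times. To combine the last two lemmas without loss, we need a nearly shortest path on which $\Omega$ is definite somewhere.

\begin{lemma}\label{lem:reg}
If $\tau<\infty$ and $\eps>0$, then there is a path $X$ from $0$ to $I$ with $\ell(X)\le\tau+\eps$ and $\Omega(X(t_*))>0$ for some $t_*$.
\end{lemma}

\begin{proof}
Let $X$ be a path of finite length from $0$ to $I$, and suppose that $\cU=\im\Omega(X(t_*))\ne\R^p$. We show that an arbitrarily small increase of the length produces a path through a point where $\Omega$ has larger rank. At most $p$ repetitions then prove the lemma.

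Call $t$ \emph{new} if $\im\Omega(X(t))\not\subset\cU$. New times exist. Otherwise a vector $0\ne d\perp\cU$ satisfies $\Omega(0)d=0$, and integrating $d^T\hE^T\dot X\hE d$ gives $\hE d=0$ by \eqref{range}. This contradicts Lemma~\ref{lem:rank}(i).

Suppose that there are new times before $t_*$, and let $t_1$ be their supremum. Given $\eps'>0$, choose a new time $t_0\le t_1$ such that $X$ has length at most $\eps'$ on $[t_0,t_1]$. For $0<\eta<1$, replace the part of $X$ on $[t_0,t_*]$ by the two consecutive pieces
\[
(1-\eta)X(t)+\eta X(t_0)\qquad\text{and}\qquad(1-\eta)X(t_*)+\eta X(t),\qquad t_0\le t\le t_* .
\]
At their junction, $\Omega=(1-\eta)\Omega(X(t_*))+\eta\Omega(X(t_0))$ has rank larger than $\dim\cU$. By \eqref{compare}, the first piece is not longer than the part that was removed, and the second piece has length at most $\eps'$ on $[t_0,t_1]$. On $(t_1,t_*]$ no time is new, so $\im(\hE^T\dot X\hE)\subset\cU$ almost everywhere by \eqref{range}. The length of the second piece on this interval is thus at most
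\[
\frac{\eta}{4(1-\eta)}\,\|\Omega(X(t_*))^{(+)}\|\,\|\hE\|_F^2,
\]
which tends to zero with $\eta$.

If all new times lie after $t_*$, let $t_1$ be their infimum and choose a new time $t_0\ge t_1$ close to it. Use the same two pieces for $t_*\le t\le t_0$, in the opposite order. The estimates are the same.
\end{proof}

\section{Main Results}\label{sec:main}

We start with the answer to Question 1.

\begin{theorem}\label{Th1}
Let the pH descriptor system \eqref{sys} be regular and of index at most one.

(i) If \eqref{C1} or \eqref{C2} fails at $s\in\C$, then $s$ belongs to every assignable spectrum.

(ii) If \eqref{C1} and \eqref{C2} hold for all $s\in\C$, then there is a number $\mu_0>0$ such that every spectrum with $\mu(\Lambda)\ge\mu_0$ is assignable.
\end{theorem}

\begin{proof}
(i) Let $(T,V)$ realize $0\step{\Lambda}I$, and take $d$ from Lemma~\ref{lem:rank}(ii) or (iii). Then $V\hE d\ne0$ by Lemma~\ref{lem:rank}(i). In the first case \eqref{exact} gives $TV\hE d=sV\hE d$. In the second case Lemma~\ref{lem:chain}(ii) and \eqref{exact} give $T^TV\hE d=sV\hE d$.

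(ii) Take $c$ from Lemma~\ref{lem:ends} with $\eps=1$. If $\mu_0$ is large enough, we can split $\Lambda=\Lambda_+\cup\Lambda_0\cup\Lambda_-$ so that each part has a Blaschke sum above any prescribed constant. Lemma~\ref{lem:ends}, applied to $\Lambda_+$ and to $\Lambda_-$, gives
\[
0\step{\Lambda_+}\tfrac14Y_+,\qquad I-\tfrac14Y_-\step{\Lambda_-}I .
\]
Since $\frac14Y_+\le\frac12I\le I-\frac14Y_-$, the segment from $\frac14Y_+$ to $I-\frac14Y_-$ is a path. On it $\Omega\ge\frac c4I$, so its length is at most $\|\hE\|_F^2/c$. By Lemma~\ref{lem:interior} it can be traversed with $\Lambda_0$. Lemmas~\ref{lem:chain}(i) and~\ref{lem:real} complete the proof.
\end{proof}

In case (ii) any spectrum can be completed to an assignable one by adding poles at a prescribed point of the negative real axis. Condition \eqref{C2} cannot be omitted. The system $\dot x=-x-u$, $y=x+u$ is controllable, observable and satisfies \eqref{C1}, but \eqref{C2} fails at $-1$, so this pole cannot be moved.

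The Blaschke sum is the appropriate quantity in Theorem~\ref{Th1}, as the following analogue of the M\"untz--Sz\'asz theorem shows.

\begin{corollary}\label{Cor1}
Let $\Lambda_1,\Lambda_2,\dots$ be spectra. Then $\sum_j\mu(\Lambda_j)=\infty$ if and only if, for every system as in Theorem~\ref{Th1}(ii), the spectrum $\Lambda_1\cup\dots\cup\Lambda_j$ is assignable for some $j$.
\end{corollary}

\begin{proof}
One implication is Theorem~\ref{Th1}(ii). For the other, consider the scalar system
\begin{equation}\label{scalar}
\dot x=-Rx+u,\qquad y=x+Su,\qquad R,S>0 .
\end{equation}
It satisfies \eqref{C1} and \eqref{C2}, and we may take $\hE=1$, $\hA=-R$ and $\Omega(X)=1/S+RX$. By \eqref{onepole}, $|R+\lambda_j|^2\,\Omega(X_j)\le|R-\lambda_j|^2\,\Omega(X_{j-1})$. Hence every assignable spectrum satisfies
\[
\prod_{\lambda\in\Lambda}\Bigl(1-\frac{4R|\re\lambda|}{|R-\lambda|^2}\Bigr)\le\frac{\Omega(0)}{\Omega(1)}=\frac1{1+RS}.
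\]
If $\sum_j\mu(\Lambda_j)<\infty$, choose $R$ such that $-R$ lies in no $\Lambda_j$. The product over all $\Lambda_j$ then has a positive limit. For large $S$ no finite union is assignable.
\end{proof}

The next theorem answers Question 2.

\begin{theorem}\label{Th2}
Let the pH descriptor system \eqref{sys} be regular and of index at most one, and suppose that \eqref{C1} and \eqref{C2} hold for all $s\in\C$. Then the number $\tau$ in \eqref{tau} is finite. For every $\eps>0$ there is a $\rho_0$ such that the following holds for all spectra with $\rho(\Lambda)\ge\rho_0$.

(i) If $\sigma(\Lambda)\le\tau-\eps$, then $\Lambda$ is not assignable.

(ii) If $\sigma(\Lambda)\ge\tau+\eps$, then $\Lambda$ is assignable.
\end{theorem}

\begin{proof}
We first prove the following claim: if there is a sequence of assignable spectra with $\rho(\Lambda)\to\infty$ and $\sigma(\Lambda)\le\sigma_0$, then $\tau\le\sigma_0$. The claim implies (i). It also implies $\tau\le2\mu_0$, because by Theorem~\ref{Th1} the spectrum consisting of $j$ copies of $-j/(2\mu_0)$ is assignable for large $j$.

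Take a member $\Lambda$ of the sequence, put $\rho=\rho(\Lambda)$, and let $v_j$ and $X_j$ be as in Lemma~\ref{lem:chain}(iii). For $\delta>0$ define
\[
|g|_j=|(\Omega(X_{j-1})+\delta I)^{-1/2}g| .
\]
By \eqref{onepole}, $|(\hA-\lambda_j\hE)^*v_j|_j\le2|\re\lambda_j|^{1/2}$, and therefore
\begin{equation}\label{est1}
\tfrac12|\hE^Tv_j|_j\le\frac{|\re\lambda_j|^{1/2}}{|\lambda_j|}+\frac{|\hA^Tv_j|}{2\rho\sqrt\delta}.
\end{equation}
Since $\sum_jv_jv_j^*=I$, Minkowski's inequality gives
\begin{equation}\label{est2}
\Bigl(\frac14\sum_j|\hE^Tv_j|_j^2\Bigr)^{1/2}\le\sigma_0^{1/2}+\frac{\|\hA\|_F}{2\rho\sqrt\delta}.
\end{equation}
The matrices $\Omega(X_j)$ are bounded independently of $\Lambda$. So \eqref{est1} with $\delta=1$ shows that $|\hE^Tv_j|=O(\rho^{-1/2})$, uniformly in $j$.

Let $X_\Lambda$ be the polygon through the real matrices among the $X_j$, parametrized by the trace. It is a path from $0$ to $I$ on $[0,r]$ with Lipschitz constant one. Each edge comprises one or two indices $j$. Along that edge, $\Omega(X_\Lambda)$ differs from the corresponding matrices $\Omega(X_{j-1})$ by $O(\rho^{-1/2})$. As $\sum_j|\hE^Tv_j|^2=\|\hE\|_F^2$, we obtain for fixed $\delta$
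\begin{equation}\label{est3}
\ell_\delta(X_\Lambda)=\frac14\sum_j|\hE^Tv_j|_j^2+O(\rho^{-1/2}).
\end{equation}
By the Arzel\`a--Ascoli theorem, a subsequence of these polygons converges uniformly to a path $X$ from $0$ to $I$, and the derivatives converge weak-$*$ in $L^\infty$. Thus $\ell_\delta(X_\Lambda)\to\ell_\delta(X)$ for every $\delta>0$. Now \eqref{est2} and \eqref{est3} give $\ell_\delta(X)\le\sigma_0$ for all $\delta$, and the claim follows.

To prove (ii), we show that for every $\eps>0$ there is a constant $C$ such that $\Lambda$ is assignable whenever
\begin{equation}\label{suff}
\mu(\Lambda)\ge\tau+5\eps+\frac C{1+\rho},\qquad\rho=\rho(\Lambda).
\end{equation}
This suffices, since $\eps$ is arbitrary and $\mu(\Lambda)\ge\sigma(\Lambda)\rho^2/(1+\rho)^2$.

Take a path $X$ from Lemma~\ref{lem:reg}, with $\ell(X)\le\tau+\eps$ and $\Omega(X(t_*))\ge c_*I$ for some $c_*>0$. Fix $0<\eta\le\frac18$ with $2\eta\|\hE\|_F^2/c_*\le\eps$. Let $c$ and $C_1$ be the constants of Lemma~\ref{lem:ends} for $\eps$, and let $C_2$ be the constant of Lemma~\ref{lem:interior} for $\eta c$ and $\eps$. None of these choices depends on $\Lambda$.

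If \eqref{suff} holds with $C=2C_1+C_2+6$, then we can split $\Lambda=\Lambda_+\cup\Lambda_0\cup\Lambda_-$ with
\[
\mu(\Lambda_\pm)\ge\eps+\frac{C_1}{1+\rho},\qquad\mu(\Lambda_0)\ge\tau+3\eps+\frac{C_2}{1+\rho}.
\]
Lemma~\ref{lem:ends} provides $Y_+$ for $\Lambda_+$ and $Y_-$ for $\Lambda_-$. We connect $\eta Y_+$ to $I-\eta Y_-$ by a path in three pieces. The first and the last piece are
\begin{align*}
&(1-4\eta)X(t)+\eta Y_+,&&t\le t_*,\\
&(1-4\eta)X(t)+\eta(I-Y_-)+3\eta I,&&t\ge t_* .
\end{align*}
The middle piece is the segment between their values at $t_*$. Its increment $\eta(4I-Y_+-Y_-)$ lies between $0$ and $4\eta I$.

Recall that $\Omega$ is affine and that $\Omega(0),\Omega(I)\ge0$. On the first and the last piece we therefore have
\[
\Omega\ge(1-4\eta)\Omega(X(t))+\eta cI .
\]
By \eqref{compare}, their total length is at most $\ell(X)$. On the segment the same bound holds with $t=t_*$. In particular $\Omega\ge\frac12c_*I$ there, so the segment has length at most $2\eta\|\hE\|_F^2/c_*\le\eps$. The whole path thus has length at most $\tau+2\eps$ and satisfies $\Omega\ge\eta cI$. Lemmas~\ref{lem:ends} and~\ref{lem:interior} give
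\[
0\step{\Lambda_+}\eta Y_+\step{\Lambda_0}I-\eta Y_-\step{\Lambda_-}I ,
\]
and $\Lambda$ is assignable by Lemmas~\ref{lem:chain}(i) and~\ref{lem:real}.
\end{proof}

Since $\Omega$ is bounded on $0\le X\le I$, we have $\tau=0$ if and only if $\hE=0$. For $E=I$ and $D=0$ this happens only if $\rank B=n$. For the scalar system \eqref{scalar}, formula \eqref{tau} gives $\tau=\log(1+RS)/(4R)$.

Theorem~\ref{Th2} also determines, with the exact constant, how many controller states a large decay rate costs. The decay rate of $\Lambda$ is $\min_{\lambda\in\Lambda}|\re\lambda|$.

\begin{corollary}\label{Cor2}
Under the assumptions of Theorem~\ref{Th2}, let $\alpha_k$ be the supremum of the decay rates of the spectra that are assignable with order $k$. Then $k/\alpha_k\to\tau$ as $k\to\infty$, where $k/\infty=0$.
\end{corollary}

\begin{proof}
Let $\eps>0$. For large $k$, the spectrum consisting of $k+r$ copies of $-(k+r)/(\tau+\eps)$ is assignable. Hence $(k+r)/\alpha_k\le\tau+\eps$, and $\alpha_k\to\infty$. Conversely, an assignable spectrum with $k+r$ elements and decay rate $\alpha\ge\rho_0$ satisfies $\tau-\eps<\sigma(\Lambda)\le(k+r)/\alpha$.
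\end{proof}

For lossless plants these are statements about passive output feedback. Let $W=0$, $D=0$ and $\rank B=m$. For $z\in\ker B^T$, \eqref{fbid} gives $(\iota z)^T\tilde A\iota z=0$. So \eqref{clpH} forces $(\tilde A+\tilde A^T)\iota z=0$, that is, $F_{11}z=0$ and $F_{21}z=0$. The feedback \eqref{fb} then depends on $x$ only through $y=B^Tx$, and \eqref{clpH} says that it is a pH system with input $y$ and output $\tilde u-u$.

Our last result determines $\tau$ within a factor of two for fully actuated mechanical systems, in any dimension. The lower bound is related to the classical eigenvalue estimates for real parts of Volterra operators \cite{GohK70}.

\begin{theorem}\label{Th3}
Consider $M_0\ddot q+D_0\dot q+K_0q=u$, $y=\dot q$, with symmetric $m\times m$ matrices $M_0,K_0>0$ and $D_0\ge0$, and with the mechanical energy as Hamiltonian. Let $\omega_1\le\dots\le\omega_m$ be the undamped eigenfrequencies. Then Theorem~\ref{Th2} applies, and
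\[
\frac\pi2\max_j\frac j{\omega_j}\le\tau\le\frac\pi2\max_j\frac{2j-1}{\omega_j}.
\]
In particular, $\tau=\pi/(2\omega_1)$ if $\omega_j\ge(2j-1)\omega_1$ for all $j$.
\end{theorem}

\begin{proof}
Let $\Xi=\diag(\omega_1,\dots,\omega_m)$. In modal energy coordinates we have $E=I$, $D=0$ and
\[
A=\bm{0&\Xi\\-\Xi&-D_1},\qquad B=\bm{0\\B_2},\qquad\hE=\bm{I\\0},\qquad\hA=\bm{0\\ \Xi},
\]
with $B_2$ nonsingular. The pair $(A,B)$ is controllable, and $\Omega(X)=-\sym(X_{12}\Xi)$.

For the upper bound put $t_0=\pi\max_j(2j-1)/\omega_j$. On $[0,t_0]$ define
\[
g_j(t)=\sqrt{\frac2{t_0}}\,\sin\frac{(2j-1)\pi t}{t_0},\qquad x=\bm{g\\-\Xi^{-1}\dot g},\qquad X(t)=\int_0^txx^T .
\]
Then $\Omega(X)=\frac12gg^T$ and $\hE^T\dot X\hE=gg^T$, so the length is $t_0/2$. The functions $g_j$ are orthonormal and even about $t_0/2$, while their derivatives are orthogonal and odd about $t_0/2$. Hence $X(t_0)=\diag(I,X_{22})$, and $X_{22}\le I$ by the choice of $t_0$. The segment from $X(t_0)$ to $I$ is a path of length zero. Thus $\tau\le t_0/2$.

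For the lower bound let $(T,V)$ realize $0\step{\Lambda}I$. By \eqref{exact}, $TV\hE=V\hA$. Let $\cU$ be the span of the first $j$ columns of $V\hE$. For $w\in\cU$ we have $|Tw|\le\omega_j|w|$ and $w^TTw=0$, and hence $(T+T^T)w=0$. For $\omega\ge0$ consider
\[
\Psi(\omega)=(T^T-i\omega I)(T-i\omega I)=T^TT-\omega^2I-i\omega(T+T^T).
\]
This matrix is nonsingular and has positive semidefinite imaginary part. For such matrices let $\vartheta$ be the sum of the arguments of the eigenvalues, each taken in $[0,\pi]$. The function $\vartheta$ is continuous and equals the argument of the determinant modulo $2\pi$. Since the complex general linear group is connected, $\vartheta$ is invariant under congruence.

For $\omega>\omega_j$, the real part of $\Psi(\omega)$ is negative definite on $\cU$ and the imaginary part annihilates $\cU$. So $\Psi(\omega)$ is congruent to a matrix $\diag(-I_j,\Psi')$, and $\vartheta(\Psi(\omega))\ge j\pi$. On the other hand, $\vartheta(\Psi(0))=0$ and $\det\Psi(\omega)=\prod_{\lambda\in\Lambda}(i\omega-\lambda)^2$. If $\rho=\rho(\Lambda)>\omega$, it follows that
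\[
j\pi\le2\int_0^\omega\sum_{\lambda\in\Lambda}\frac{|\re\lambda|}{|it-\lambda|^2}\,dt\le\frac{2\omega\,\sigma(\Lambda)}{(1-\omega/\rho)^2}.
\]
By Theorem~\ref{Th2} there are assignable spectra with $\sigma(\Lambda)=\tau+\eps$ and arbitrarily large $\rho$. Letting $\rho\to\infty$, $\eps\to0$ and $\omega\to\omega_j$ gives $\tau\ge j\pi/(2\omega_j)$.
\end{proof}

For example, every fully actuated modal truncation of a uniform string with one free end, or of a simply supported beam, has $\tau=\pi/(2\omega_1)$. If $\omega_j$ grows like $\sqrt j$, as for a membrane, then $\tau$ grows like $\sqrt m$.

\section{Conclusions and Future Work}\label{sec:concl}

We have proved a pole placement theorem for regular pH descriptor systems of index at most one under structure-preserving dynamic state feedback. The fixed poles are the points where \eqref{C1} or \eqref{C2} fails. When there are none, a large Blaschke sum guarantees assignability, and for fast spectra the sum of the time constants has the sharp threshold \eqref{tau}.

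Several questions remain open. Our proof of Theorem~\ref{Th2} uses compactness and gives no bound on $\rho_0$ in terms of $\eps$. We have no efficient algorithm for the variational problem \eqref{tau}, and the exact value of $\tau$ in Theorem~\ref{Th3} is not determined for general frequencies. Finally, a prescribed spectrum may be very sensitive to perturbations. The freedom in the choice of the path could be used to reduce this sensitivity, which would connect our results with the robustness problem posed in \cite{ChuM24}.

\end{document}
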